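# The Price of Identity in Nonlinear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt and Ma showed that a linear residual network of depth $\ell$ expresses every well-conditioned, orientation-preserving linear map with weights of spectral norm $O(1/\ell)$, in any dimension $d$. They analyzed optimization in this neighborhood of the identity and asked for an extension to ReLU layers.

We prove that for ReLU layers the correct radius is $\Theta(\log d/\ell)$. With Gaussian inputs, this radius suffices to approximate every Lipschitz map to constant accuracy. Below radius $(\frac14-o(1))\log d/\ell$, no network of any width or depth does noticeably better than the identity on a typical quadratic target. Matrix multiplication is an explicit hard target, with a smaller constant.

The same methods determine the optimal product of spectral norms for feed-forward ReLU networks of unlimited width. For a typical quadratic map it is $\Theta(d^{1/2})$ with one hidden layer and $d^{3/8+o(1)}$ with any number of hidden layers from two to $o(\log d)$. At superlogarithmic, subpolynomial depth it drops to $d^{1/4+o(1)}$.

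## 1 Introduction

A residual layer adds a correction to its input. One hopes that in a deep network every correction can be small, so that good solutions lie where all layers are close to the identity and gradients neither vanish nor explode.

Hardt and Ma [HM17] made this precise for linear layers, in two steps. First, every matrix $R$ with $\det R>0$ factors as $(I+A_\ell)\cdots(I+A_1)$ with $\max_j\|A_j\|=O(1/\ell)$. The constant depends on the extreme singular values of $R$ but not on the dimension. Second, the population risk has no bad critical point in this region. They posed the extension to layers $h+V\,\mathrm{ReLU}(Uh+s)$ as their main open problem.

Later work has concentrated on the second step. That step is useful only if the region contains a good solution. We determine how large the region must be for this to hold.

### 1.1 Our contributions

We consider Gaussian inputs in $\mathbb R^d$ and targets $R(x)=x+F(x)$, and we measure a layer by $\|V\|\|U\|$. Widths and biases are unrestricted throughout.

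**Dimension-free solutions do not exist.** The linear theory already fails in degree two. Let $F$ be a random quadratic map, scaled to have Jacobian of constant norm on typical inputs. If every layer has norm at most $(\frac14-\eta)\log d/\ell$, then the network keeps a $1-o(1)$ fraction of the excess risk of the identity (Corollary 2.3). For matrix multiplication the same holds with $\frac18$ in place of $\frac14$.

**A logarithmic factor suffices.** Every Lipschitz target has an approximate solution of norm $(\frac34\log d+O(1))/\ell$. For polynomial targets of degree $k$, the coefficient improves to $\frac34(1-\frac1k)$, which vanishes in the linear case (Theorem 3.1).

**Exact exponents, and a transition at logarithmic depth.** For feed-forward networks our upper and lower bounds meet. With $L$ hidden layers, the least product of spectral norms that approximates a typical quadratic map to constant relative error is as follows (Theorem 4.1).

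| Hidden layers | Optimal product of spectral norms |
|---|---|
| $L=1$ | $\Theta(d^{1/2})$ |
| $2\le L=o(\log d)$ | $d^{3/8+o(1)}$ |
| $L/\log d\to\infty$ and $L=d^{o(1)}$ | $d^{1/4+o(1)}$ |

Moreover, a network whose weight matrices all have norm at most one needs depth $\Omega(d^{1/4})$ for this target, however wide it is.

### 1.2 Related work

The closest work is that of Bartlett, Evans and Long [BEL18]. They factor smooth bi-Lipschitz maps into $\ell$ maps, each differing from the identity by an $O(\log\ell/\ell)$-Lipschitz function, and observe that wide ReLU layers can approximate the factors. This controls the functions computed by the layers. We show that it cannot be turned into dimension-free control of their weights. Critical points of nonlinear residual networks are studied in [BEL18, Sha18, YSJ19].

The product of spectral norms is the standard Lipschitz certificate and the leading factor in margin bounds [BFT17]. Anil, Lucas and Grosse [ALG19] studied the expressivity of networks under this constraint, and Jiao, Wang and Yang [JWY23] gave approximation rates under $\ell_\infty$ operator norms. Goujon [Gou26] proved that ReLU networks with unit spectral norms approximate every $1$-Lipschitz map on compact sets when depth is unrestricted; see also [MFS26]. So some dependence on depth in our lower bounds is unavoidable.

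Depth separations in terms of size go back to [ES16, Tel16]. Depth two has been separated from depth three for Lipschitz targets at constant accuracy [SRV24], and at unlimited width under a sum-of-squares weight cost [POW+24]. Our separation is only polynomial. On the other hand it is tight, it reaches logarithmic depth, and its target has degree two.

We use several known ideas. Lemma 2.5 rests on the computation behind Kato's inequality [Kat72]. Lemma 2.4 transfers a theorem of Bourdaud and Meyer [BM91] to Gaussian space by the Maurey–Pisier rotation [Pis86]. The construction uses Fourier features [RR07] and repeated folding [Tel16]. That deep ReLU networks can fold with almost no loss in norm is known [DB26]; we include a short proof. Vardi, Shamir and Srebro [VSS22] use a kink to turn a spread-out vector into a large output, as our last layer does.

## 2 Limits of near-identity residual networks

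Let $x\sim\gamma=\mathcal N(0,I_d)$ and $y=R(x)+\xi$, where $R(x)=x+F(x)$ and $\xi$ is independent centered noise. We write $|\cdot|$ for Euclidean, Frobenius and Hilbert space norms, and $\|\cdot\|$ for the spectral norm. For functions of $x$, put $\langle f,g\rangle=\mathbb E[f\cdot g]$ and $\|f\|_2^2=\langle f,f\rangle$. The excess risk of a model $N$ is $\|N-R\|_2^2$, and that of the identity is $\|F\|_2^2$. Logarithms are natural.

A *residual network* pads its input with any number of zeros and computes
$$h_0=(x,0),\qquad h_j=h_{j-1}+V_j\,\mathrm{ReLU}(U_jh_{j-1}+s_j),\qquad j=1,\dots,\ell .$$
Its output $N(x)$ consists of the first $d$ coordinates of $h_\ell$. Its norm is
$$|||N|||=\max_j\|V_j\|\|U_j\| .$$
A linear layer $I+A$ can be implemented with $\|V\|\|U\|=2\|A\|$, so this extends the norm of [HM17] up to a factor of two.

We call $F:\mathbb R^d\to\mathbb R^d$ *purely quadratic* if $F=q-\mathbb Eq\neq0$, where $q(x)=(x^\top Q_ax)_{a\le d}$ and the $Q_a$ are symmetric. Define
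$$\iota=\max_{|u|=1}|q(u)|,\qquad \theta=\frac{\iota\sqrt d}{\|F\|_2}.$$
We call $\theta$ the *coherence* of $F$. It is small when no single direction carries much of the curvature of $F$.

**Theorem 2.1.** *Let $F$ be purely quadratic with coherence $\theta\le1$. Every residual network with $\sum_j\|V_j\|\|U_j\|\le T$, and in particular every one with $|||N|||\le T/\ell$, satisfies*
$$\|N-R\|_2\ \ge\ \|F\|_2-3Te^T\sqrt{\theta d}\,.$$

The following examples are verified in Appendix A.

**Claim 2.2.**

(a) *Let $F_a(x)=(x^\top G_ax-\operatorname{tr}G_a)/(30d)$, where the matrices $G_a$ have independent standard Gaussian entries. With probability $1-e^{-\Omega(d)}$,*
$$\|F\|_2^2\ge\frac d{1800},\qquad \theta\le\frac{15}{\sqrt d},\qquad \|\nabla F(x)\|\le\frac{2|x|}{3\sqrt d}\quad\text{for all }x. \tag{2.1}$$

(b) *Let $d=3m^2$ and $F(X,Y,Z)=(0,0,XY/\sqrt m)$ on triples of $m\times m$ matrices. Then $\|F\|_2^2=d/3$ and $\theta\le m^{-1/2}$.*

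We call a purely quadratic map *typical* if it satisfies (2.1). Substituting into Theorem 2.1 gives the following.

**Corollary 2.3.** *Fix $\eta>0$. If $F$ is typical, then every residual network with $|||N|||\le(\frac14-\eta)\log d/\ell$ has excess risk at least $(1-o(1))\|F\|_2^2$ as $d\to\infty$, uniformly in width and depth. For matrix multiplication the same holds with $\frac18-\eta$.*

These targets are well conditioned. Let $\bar F$ be a typical map precomposed with the projection onto the ball of radius $\frac32\sqrt d$. Then $\bar F$ is $1$-Lipschitz, and $\|F-\bar F\|_2=o(1)$ by Gaussian concentration. Coherence is scale invariant, so the corollary also applies to the target $\mathrm{id}+\bar F/2$.

This target distorts distances by factors in $[\frac12,\frac32]$. It is the composition of the $\ell$ maps $(\mathrm{id}+\frac j{2\ell}\bar F)\circ(\mathrm{id}+\frac{j-1}{2\ell}\bar F)^{-1}$, each of which differs from the identity by a $(1/\ell)$-Lipschitz function. The obstruction therefore comes from the parameterization.

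Towards the proof, we use seminorms that come from an inner product on scalar functions. We extend them to vector-valued functions by summing squares over coordinates. A matrix $W$ then increases any such seminorm by a factor of at most $\|W\|$, whatever its dimensions, so it is enough to understand a single neuron.

Let $f=\sum_nf_n$ be the Hermite decomposition by degree. Define
$$S_tf=\sum_ne^{-tn}f_n,\qquad \Delta_\gamma f=\Delta f-x\cdot\nabla f=-\sum_nnf_n,\qquad [f]_\alpha^2=\sum_nn^\alpha\|f_n\|_2^2 .$$
Here $S_t$ is the Ornstein–Uhlenbeck semigroup, $S_tf(x)=\mathbb E_{g\sim\gamma}f(e^{-t}x+\sqrt{1-e^{-2t}}\,g)$, and $[f]_1=\|\nabla f\|_2$. Comparing coefficients gives, for $1\le\alpha\le2$,
$$\|f-S_tf\|_2\le t^{\alpha/2}[f]_\alpha,\qquad \|\Delta_\gamma S_tf\|_2\le t^{\alpha/2-1}[f]_\alpha. \tag{2.2}$$

Call a function *tame* if it is smooth and each of its derivatives of positive order is bounded. Let $\sigma$ be the convolution of ReLU with a centered Gaussian density of any variance. It is tame, convex and $1$-Lipschitz. Tame functions are preserved by affine maps, by composition with $\sigma$, and by $S_t$.

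**Lemma 2.4.** *For $1\le\alpha<\frac32$ there is a constant $C_\alpha\ge1$, depending only on $\alpha$, such that $[\sigma(z)]_\alpha\le C_\alpha[z]_\alpha$ for all tame $z$. We may take $C_1=1$.*

The case $\alpha=1$ is the chain rule, and it is all that Theorem 2.1 needs. The general case is proved in Appendix C and used in Section 4.

To detect $F$, we use the operator
$$Df=\iota^{-1}\big(\operatorname{tr}(Q_a\nabla^2f)\big)_{a\le d}.$$
The key point is that the curvature created by a convex activation has rank one and a fixed sign. Its size can therefore be read off from its trace.

**Lemma 2.5.** *For every tame $z$ and every $t>0$,*
$$\|DS_t\sigma(z)\|_2\le\|Dz\|_2+\|\Delta_\gamma z\|_2+\|\Delta_\gamma S_t\sigma(z)\|_2 .$$

*Proof.* By Minkowski's inequality it suffices to treat scalar $z$. The chain rule gives
$$D\sigma(z)=\sigma'(z)Dz+v,\qquad v=\iota^{-1}\sigma''(z)\,q(\nabla z).$$
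Since $\sigma''\ge0$, the definition of $\iota$ yields
$$|v|\le\sigma''(z)|\nabla z|^2=\Delta_\gamma\sigma(z)-\sigma'(z)\Delta_\gamma z .$$
The operator $S_t$ is an average and commutes with $\Delta_\gamma$. Hence, pointwise,
$$|S_tv|\le S_t|v|\le\Delta_\gamma S_t\sigma(z)-S_t\big(\sigma'(z)\Delta_\gamma z\big).$$
Now take norms, using that $DS_t=e^{-2t}S_tD$, that $|\sigma'|\le1$, and that $S_t$ contracts $L^2$. ∎

We state the resulting bound so that it also covers networks without skip connections.

**Proposition 2.6.** *Let $\delta\in\{0,1\}$ and $\|A_{\rm in}\|,\|A_{\rm out}\|\le1$. Let*
$$h_0=A_{\rm in}x,\qquad h_j=\delta h_{j-1}+V_j\,\mathrm{ReLU}(U_jh_{j-1}+s_j),\qquad N=A_{\rm out}h_\ell+b .$$
*For $1\le\alpha<\frac32$ put $a_j=C_\alpha\|V_j\|\|U_j\|$ and $\Lambda=\sum_ja_j\prod_{i\ne j}(\delta+a_i)$. If $F$ is purely quadratic with coherence $\theta\le1$, then*
$$\langle N,F\rangle\le3\Lambda\,\theta^{\alpha/2}\sqrt d\,\|F\|_2 .$$

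*Proof.* We may replace ReLU by $\sigma$, because the network converges uniformly as the smoothing variance tends to zero. Fix $0<t\le1$, and smooth once more after every activation:
$$g_0=h_0,\qquad z_j=U_jg_{j-1}+s_j,\qquad g_j=\delta g_{j-1}+V_jS_t\sigma(z_j).$$
Put $\pi_j=\sqrt d\prod_{i\le j}(\delta+a_i)$ and $\tau=t^{\alpha/2-1}\ge1$. We claim that
$$[g_j]_\alpha\le\pi_j,\qquad \|\Delta_\gamma g_j\|_2\le\tau\pi_j. \tag{2.3}$$
For $j=0$, both left sides equal $|A_{\rm in}|\le\sqrt d$. If (2.3) holds for $j-1$, then Lemma 2.4 gives
$$\|V_j\|\,[\sigma(z_j)]_\alpha\le a_j\pi_{j-1}. \tag{2.4}$$
Since $S_t$ contracts $[\cdot]_\alpha$, this and (2.2) give (2.3) for $j$.

Next, (2.2), (2.4) and the Lipschitz property of $\sigma$ give
$$\|h_j-g_j\|_2\le(\delta+a_j)\|h_{j-1}-g_{j-1}\|_2+t^{\alpha/2}a_j\pi_{j-1}.$$
Lemma 2.5 together with (2.2)–(2.4) gives
$$\|Dg_j\|_2\le(\delta+a_j)\|Dg_{j-1}\|_2+2\tau a_j\pi_{j-1}.$$
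Both recursions start at zero. Unrolling them and setting $g=A_{\rm out}g_\ell+b$, we obtain
$$\|N-g\|_2\le t^{\alpha/2}\Lambda\sqrt d,\qquad \|Dg\|_2\le2\tau\Lambda\sqrt d .$$

View $Dg$ as a $d\times d$ matrix. Gaussian integration by parts shows that
$$\langle g,F\rangle=\sum_a\mathbb E\operatorname{tr}(Q_a\nabla^2g_a)=\iota\,\mathbb E\operatorname{tr}(Dg)\le\iota\sqrt d\,\|Dg\|_2=\theta\|F\|_2\|Dg\|_2 ,$$
where $g_a$ denotes the $a$-th coordinate of $g$. Therefore
$$\langle N,F\rangle\le\big(t^{\alpha/2}+2\theta t^{\alpha/2-1}\big)\Lambda\sqrt d\,\|F\|_2 .$$
Take $t=\theta$. ∎

*Proof of Theorem 2.1.* Apply Proposition 2.6 with $\delta=\alpha=1$, so that $\Lambda\le Te^T$. Since $F$ is orthogonal to linear maps,
$$\|N-R\|_2\|F\|_2\ge\langle R-N,F\rangle=\|F\|_2^2-\langle N,F\rangle\ge\|F\|_2^2-3Te^T\sqrt{\theta d}\,\|F\|_2 .\qquad∎$$

## 3 Representational power of near-identity residual networks

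We now show that a logarithmic factor is also enough. For an integer $k\ge1$, let $\mathcal F_k$ be the set of polynomial maps $F:\mathbb R^d\to\mathbb R^d$ of degree at most $k$ with $\mathbb EF=0$ and $\mathbb E\|\nabla F\|^4\le1$. By (2.1), typical maps belong to $\mathcal F_2$. Let $\mathcal F_\infty$ be the set of $1$-Lipschitz maps with $\mathbb EF=0$. Below, $C$ denotes absolute constants and $C(k)$ denotes constants depending only on $k$.

**Theorem 3.1.** *Let $1\le k\le\infty$, $F\in\mathcal F_k$ and $0<\varepsilon<1$. Put*
$$T=\tfrac34\big(1-\tfrac1k\big)\log d+4\log(1/\varepsilon)+C(k).$$
*For every $\ell\ge T^2$ there is a residual network of depth $\ell$ with $|||N|||\le T/\ell$ and $\|N-R\|_2\le\varepsilon\sqrt d$.*

Centering loses no generality, since a layer with $U=0$ adds any constant. Together with Section 2, the theorem shows that $\Theta(\log d/\ell)$ is the exact order of the norm needed for Lipschitz targets at small constant accuracy.

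We first build a *plain network*
$$y_0=x,\qquad y_i=\mathrm{ReLU}(W_iy_{i-1}+b_i),\qquad N(x)=W_{L+1}y_L+b_{L+1}.$$
It has $L$ hidden layers, and its *cost* is $\prod_i\|W_i\|$. Under composition, numbers of hidden layers add and costs at most multiply. Running copies of one network in parallel on separate inputs does not change the cost.

The construction resembles amplitude modulation. It maps $x$ to a rapidly varying unit vector $\varphi(x)$, the carrier. A *linear* map turns the carrier into approximately $F(x)\otimes\varphi(x)$. One more hidden layer then reads off the amplitudes.

The carrier is made from scalar oscillators. For a finite set $\Omega\subset[\omega,\infty)$, let
$$w(t)=|\Omega|^{-1/2}(\cos\lambda t,\ \sin\lambda t)_{\lambda\in\Omega},\qquad o(t)=w(\operatorname{clip}(t)),$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$. We call $o$ an *$\omega$-oscillator*.

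**Lemma 3.2.** *Let $\omega\ge1$. In each of the following cases, some $\omega$-oscillator is a uniform limit of plain networks of the stated depth and cost.*

(a) *One hidden layer and cost at most $C\omega^{3/2}$.*

(b) *$2pr+2$ hidden layers and cost at most $C\omega e^{3r/p}$, where $r=\lceil\log_2(2\omega)\rceil$ and $p\ge2$ is any integer.*

The main step is to find how fast the carrier must oscillate. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of the kernel $\exp(-K|x-x'|^2/2d)$, and let $\varphi_K(x)\in\mathcal H_K$ be the kernel section at $x$. It is a unit vector.

**Lemma 3.3.** *Let $F\in\mathcal F_k$, $0<\varepsilon<1$ and $K\ge\varepsilon^{-2}d^{1-1/k}$. There is a linear operator $B:\mathcal H_K\to\mathcal H_K^d$ with*
$$\|B\|\le\sqrt d/\varepsilon,\qquad \|B\varphi_K-F\otimes\varphi_K\|_2\le C(k)\,\varepsilon\sqrt d .$$

Here is the intuition for $k=2$. The vector $\varphi_K(x)$ behaves like a tensor power of $x/|x|$ of order about $K$. One pair of factors has only about a $1/d$ fraction of its squared mass in the span of the $Q_a$. But there are about $K^2$ pairs, so as in the birthday problem $K\approx\sqrt d$ is enough.

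**Lemma 3.4.** *Let $F\in\mathcal F_k$, $0<\varepsilon<1$ and $\omega=\varepsilon^{-3}d^{(1-1/k)/2}$. Suppose an $\omega$-oscillator is a uniform limit of plain networks with $L$ hidden layers and cost at most $P$. Then some plain network with $L+1$ hidden layers and cost at most $6\varepsilon P$ satisfies $\|N-F\|_2\le C(k)\,\varepsilon\sqrt d$.*

Finally, residual layers pay only the logarithm of the cost.

**Lemma 3.5.** *Let $N$ be a plain network from $\mathbb R^d$ to $\mathbb R^d$ with $L$ hidden layers and cost at most $P$, where $P\ge1$. If $T\ge\log P+L+3$ and $\ell\ge T^2$, then $x+N(x)$ is computed exactly by a residual network of depth $\ell$ and norm at most $T/\ell$.*

The four lemmas are proved in Appendix B.

*Proof of Theorem 3.1.* Apply Lemmas 3.2(a) and 3.4, with $\varepsilon$ divided by a suitable $C(k)$. This gives a plain network with two hidden layers, error at most $\varepsilon\sqrt d$, and cost at most
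$$C(k)\,\varepsilon^{-7/2}\,d^{\frac34(1-1/k)}. \tag{3.1}$$
Now apply Lemma 3.5. ∎

## 4 Power of depth under a spectral norm budget

For plain networks, the bounds of the last two sections match.

**Theorem 4.1.** *Fix $0<\varepsilon<1$ and let $F$ be typical. Let $P_L$ be the infimum of the costs of plain networks with $L=L(d)$ hidden layers, of any width, such that $\|N-F\|_2\le\varepsilon\|F\|_2$. As $d\to\infty$,*
$$P_L=\begin{cases}\Theta(d^{1/2})&\text{if }L=1,\\ d^{3/8+o(1)}&\text{if }2\le L=o(\log d),\\ d^{1/4+o(1)}&\text{if }L/\log d\to\infty\text{ and }L=d^{o(1)}.\end{cases}$$
*Moreover, $L\,P_L=\Omega(d^{1/4})$ for every $L$.*

The exponents are the same for $\varepsilon=0.01$ and $\varepsilon=0.99$. The last case needs some upper limit on $L$, because the theorem of [Gou26], applied to $\bar F$, gives $P_L\le1$ at sufficiently large depth.

*Proof.* Any network with the required accuracy has $\langle N,F\rangle\ge(1-\varepsilon)\|F\|_2^2$.

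*Lower bounds for deep networks.* A plain network of cost $P$ has the form in Proposition 2.6 with $\delta=0$. Indeed, take $U_j=W_j$, $V_j=I$ for $j<L$, and $V_L=W_{L+1}$. Then $\Lambda=LC_\alpha^LP$, and so
$$LC_\alpha^L\,P\ \ge\ \frac{(1-\varepsilon)\|F\|_2}{3\sqrt d}\,\theta^{-\alpha/2}=\Omega(d^{\alpha/4}). \tag{4.1}$$
Taking $\alpha=1$ gives $LP_L=\Omega(d^{1/4})$. If $L=o(\log d)$, then $LC_\alpha^L=d^{o(1)}$ for each fixed $\alpha<\frac32$. Letting $\alpha\to\frac32$ gives $P_L\ge d^{3/8-o(1)}$.

*Upper bounds for deep networks.* Hidden vectors are nonnegative, so identity layers can be inserted at no cost and $P_L$ is nonincreasing in $L$. Since $\|F\|_2=\Omega(\sqrt d)$, the bound (3.1) with $k=2$ gives $P_2=O(d^{3/8})$.

For the last case, use Lemmas 3.2(b) and 3.4 with $\omega=O(d^{1/4})$, $r=O(\log d)$ and $p=\lfloor(L-3)/2r\rfloor$. Then $p\to\infty$, and the cost is $O(d^{1/4}e^{3r/p})=d^{1/4+o(1)}$.

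*One hidden layer.* For $u\neq0$, Gaussian integration by parts gives
$$\mathbb E\big[F(x)\,\mathrm{ReLU}(u\cdot x+s)\big]=\frac{e^{-s^2/2|u|^2}}{\sqrt{2\pi}\,|u|}\,q(u). \tag{4.2}$$
This vector has norm at most $\iota|u|$. Both $W_1$ and $W_2$ have rank at most $d$, so Cauchy–Schwarz yields
$$\langle N,F\rangle\le\iota|W_1||W_2|\le\iota dP=P\theta\sqrt d\,\|F\|_2 .$$
Thus $P_1=\Omega(\sqrt d)$.

For the converse, let $g\sim\gamma$ and consider
$$N(x)=\sqrt{2\pi d}\ \mathbb E_g\big[F(g)\,\mathrm{ReLU}(g\cdot x)\big]-\mathbb Eq=\frac{\sqrt d}{|x|}\,q(x)-\mathbb Eq ,$$
where the second equality is (4.2). The map $x\mapsto g\cdot x$ is an isometry into $L^2(\gamma)$. The Poincaré inequality gives $\operatorname{Cov}F\preceq I$, so $f\mapsto\mathbb E[Ff]$ is a contraction. By the discretization in Claim C.1, $N$ is an $L^2$ limit of finite networks of cost at most $\sqrt{2\pi d}$.

The covariance bound says that $2|\sum_ac_aQ_a|^2\le|c|^2$ for all $c$. Hence $|\mathbb Eq|^2\le d/2$ and $\|q\|_2^2\le3d/2$. With $\hat x=x/|x|$, we have $|N(x)-F(x)|\le\big|d-|x|^2\big|\,|q(\hat x)|$. Since $|x|$ and $\hat x$ are independent,
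$$\|N-F\|_2^2\le2d\cdot\frac{\|q\|_2^2}{\mathbb E|x|^4}\le3 .$$
This is less than $\varepsilon^2\|F\|_2^2$ for large $d$. ∎

The first inequality in (4.1) also applies to Claim 2.2(b). So a network that computes $XY/\sqrt m$ for Gaussian $m\times m$ matrices, to any fixed relative error below one, has $LP=\Omega(m^{1/4})$. If $L=o(\log m)$, it has $P\ge m^{3/8-o(1)}$.

## 5 Conclusion

The dimension-free solutions of the linear theory do not survive the passage to ReLU layers. A nonlinear theory that covers all well-conditioned targets has to allow weights of norm $\Omega(\log d/\ell)$, and at that scale good solutions exist.

Several questions remain open. For typical quadratic targets we have placed the coefficient of $\log d/\ell$ between $\frac14$ and $\frac38$, but have not determined it. For higher degrees we have no lower bound beyond the quadratic one. Our constructions come with no bound on the width, and networks of polynomial size may need larger norms. Finally, we make no claim about whether gradient descent finds these solutions.

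## References

[ALG19] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML 2019.

[BEL18] P. Bartlett, S. Evans, P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.

[BFT17] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS 2017.

[BM91] G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. 97, 1991.

[DB26] Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.

[ES16] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT 2016.

[Gou26] A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

[HM17] M. Hardt, T. Ma. Identity matters in deep learning. ICLR 2017. arXiv:1611.04231.

[JWY23] Y. Jiao, Y. Wang, Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. Appl. Comput. Harmon. Anal., 2023.

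[Kat72] T. Kato. Schrödinger operators with singular potentials. Israel J. Math. 13, 1972.

[MFS26] D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[POW+24] S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. COLT 2024.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.

[Sha18] O. Shamir. Are ResNets provably better than linear predictors? arXiv:1804.06739.

[SHS06] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory 52, 2006.

[SRV24] I. Safran, D. Reichman, P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv preprint, 2024.

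[Tel16] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.

[VSS22] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

[YSJ19] C. Yun, S. Sra, A. Jadbabaie. Are deep ResNets provably better than linear predictors? arXiv:1907.03922.

## A Missing proofs in Section 2

*Proof of Claim 2.2.* (a) Let $M$ be the maximum of $\sum_aw_a\,u^\top G_av$ over unit vectors $u,v,w$. The sphere has a $\frac16$-net of size at most $13^d$, and $M$ is at most twice the maximum over triples from this net. Each triple gives a standard Gaussian. Hence $M\le10\sqrt d$ except with probability $13^{3d}e^{-25d/2}\le e^{-d}$. On this event,
$$\iota\le\frac M{30d}\le\frac1{3\sqrt d},\qquad \|\nabla F(x)\|\le\frac{2M|x|}{30d}\le\frac{2|x|}{3\sqrt d}.$$

Next, $\|F\|_2^2=2\sum_a|Q_a|^2=2\chi/(900d^2)$, where $\chi=\sum_a|(G_a+G_a^\top)/2|^2$ is chi-squared with $d^2(d+1)/2$ degrees of freedom. We have $\chi\ge d^3/4$ except with probability $e^{-\Omega(d^3)}$. Then $\|F\|_2^2\ge d/1800$, and $\theta\le\frac13\sqrt{1800/d}\le15/\sqrt d$.

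(b) Each entry of $XY/\sqrt m$ has mean zero and variance one, so $\|F\|_2^2=m^2$. Also $|XY|\le|X||Y|\le\frac12(|X|^2+|Y|^2)$. Hence $\iota\le1/(2\sqrt m)$ and $\theta\le\sqrt3/(2\sqrt m)$. ∎

## B Missing proofs in Section 3

We will use that every $F\in\mathcal F_k$ satisfies
$$\mathbb EF_a^4\le C(k)\ \text{ for all }a,\qquad\text{and hence}\qquad \mathbb E|F|^4\le C(k)\,d^2. \tag{B.1}$$
For finite $k$, the Poincaré inequality gives $\mathbb EF_a^2\le1$, and hypercontractivity gives $\mathbb EF_a^4\le9^k$. For $k=\infty$, the bound follows from Gaussian concentration.

### B.1 Proof of Lemma 3.2

(a) Let $m=\lceil\omega\rceil$ and $\Omega=\{\pi n:m<n\le2m\}$. Taylor's formula gives, for all real $t$,
$$o(t)=w(-1)+w'(-1)\,\mathrm{ReLU}(t+1)-w'(1)\,\mathrm{ReLU}(t-1)+\int_{-1}^1w''(b)\,\mathrm{ReLU}(t-b)\,db. \tag{B.2}$$
This is a network with hidden space $\mathbb R^2\oplus L^2[-1,1]$. Its input operator has norm $2$.

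We have $|w'|\le2\pi m$. The coordinates of $w''$ are orthogonal in $L^2[-1,1]$, with norms $\lambda^2/\sqrt m\le4\pi^2m^{3/2}$. So the output operator has norm at most $Cm^{3/2}$.

Replace $b$ in $\mathrm{ReLU}(t-b)$ by a step function uniformly close to $b$. By Claim C.1, the result is a finite network with the same bound on the cost. Its error tends to zero uniformly in $t$.

(b) We first compute $|u|$, for $u$ in a bounded interval, with $2p$ hidden layers. On a bounded subset of $\mathbb R^2$, the projection onto a half-plane through the origin is a network with one hidden layer and cost one. It applies ReLU to the normal coordinate, and passes the tangential coordinate through a ReLU with a large bias, which is then subtracted.

Start from $(u,0)$ and put $\beta=\pi/2p$. For $j=1,\dots,p$, project onto the half-plane of polar angles $[j\beta,j\beta+\pi]$. These projections fix the negative horizontal ray. They turn the positive ray to angle $\pi/2$ and shrink it by the factor $\cos^p\beta$. Their $p$ mirror images then do the same to the negative ray, while fixing the ray at angle $\pi/2$. The result is $(0,|u|\cos^p\beta)$. Since $-\log\cos\beta\le\beta^2$ for $\beta\le\pi/4$, we have computed $|u|$ at cost at most $e^{3/p}$.

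Now let $|u|\le2^r\pi$. Apply $u\mapsto|u|$, and then $u\mapsto|u-2^i\pi|$ for $i=r-1,\dots,1$. These $r$ folds preserve $\cos u$ and end in $[0,2\pi]$. On that interval, Taylor's formula as in (B.2) shows that cosine is a uniform limit of networks with one hidden layer and cost $C$.

Finally, $\operatorname{clip}(t)=\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t-1)-1$ takes one hidden layer and has cost $2$. Apply the preceding network in parallel to $\omega\operatorname{clip}(t)$ and $\omega\operatorname{clip}(t)-\pi/2$, both of which lie in $[-2^r\pi,2^r\pi]$. This gives the oscillator with $\Omega=\{\omega\}$, at the stated depth and cost. ∎

### B.2 Proof of Lemma 3.3

*Finite $k$.* The functions
$$y\mapsto (K/d)^{|\mu|/2}\,(\mu!)^{-1/2}\,y^\mu e^{-K|y|^2/2d},$$
indexed by multi-indices $\mu$ of total degree $|\mu|$, form an orthonormal basis of $\mathcal H_K$ [SHS06]. Translations act isometrically on $\mathcal H_K$. So for any polynomial $G$, Taylor expansion at $x$ shows that the pointwise product $G\varphi_K(x)$ lies in $\mathcal H_K$, with
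$$|G\varphi_K(x)|^2=\sum_{j\ge0}\frac{(d/K)^j}{j!}\,|\nabla^jG(x)|^2. \tag{B.3}$$

Let $\mathcal M:(f_a)_a\mapsto\sum_aF_af_a$ act from $\mathcal H_K^d$ to $\mathcal H_K$ on its maximal domain. It is densely defined by (B.3). It is closed because convergence in $\mathcal H_K$ implies pointwise convergence. The reproducing property gives
$$\mathcal M^*\varphi_K(x)=F(x)\otimes\varphi_K(x).$$
Thus $\mathcal M^*$ does exactly what we want, except that it is unbounded. We truncate its spectrum.

The operator $H=\mathcal M\mathcal M^*$ is self-adjoint and nonnegative. Let $\Pi$ be its spectral projection onto $[0,d/\varepsilon^2]$, and put $B=\mathcal M^*\Pi$. Then $\|B\|\le\sqrt d/\varepsilon$.

The vector $\varphi_K(x)$ is in the domain of $H$, and $H\varphi_K(x)=G_x\varphi_K(x)$ with $G_x(y)=F(x)\cdot F(y)$. The spectral theorem and (B.3) give
$$|(\mathcal M^*-B)\varphi_K(x)|^2\le\frac{\varepsilon^2}d|H\varphi_K(x)|^2=\frac{\varepsilon^2}d\sum_{j=0}^k\frac{(d/K)^j}{j!}\Big|\sum_aF_a(x)\nabla^jF_a(x)\Big|^2. \tag{B.4}$$
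It remains to show that the sum over $j$ has expectation at most $C(k)d^2$. The term $j=0$ is $|F(x)|^4$, which is covered by (B.1). For $1\le j\le k$ we have $(d/K)^j\le d$, so it suffices to prove
$$\mathbb E\Big|\sum_aF_a\nabla^jF_a\Big|^2\le C(k)\,d. \tag{B.5}$$

By Vandermonde interpolation there are numbers $\kappa_1,\dots,\kappa_{k+1}$, depending only on $k$, with $\sum_t\kappa_te^{-tn}=1$ for $n=0,\dots,k$. Thus $f=\sum_t\kappa_tS_tf$ for every polynomial $f$ of degree at most $k$. Applying Claim C.2 to $f=c\cdot F$ gives, for all $c$ and $x$,
$$\Big|\sum_ac_a\nabla^jF_a(x)\Big|\le|c|\,J(x),\qquad J=C(k)\sum_{t=1}^{k+1}\big(S_t\|\nabla F\|^2\big)^{1/2}.$$
Jensen's inequality gives $\mathbb EJ^4\le C(k)$. Taking $c=F(x)$, we obtain (B.5) from Cauchy–Schwarz and (B.1).

*The case $k=\infty$.* Let $\psi_x\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(x,\frac d{4K}I)$. These vectors have the same inner products as the $\varphi_K(x)$, so we may identify $\mathcal H_K$ with their closed span.

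Let $\tilde F$ be $F$ followed by the projection onto the ball of radius $\sqrt d/\varepsilon$. Let $B$ be multiplication by $\tilde F$, followed by orthogonal projection onto $\mathcal H_K^d$. Then $\|B\|\le\sqrt d/\varepsilon$. Since $\tilde F$ is $1$-Lipschitz,
$$|B\psi_x-\tilde F(x)\otimes\psi_x|^2\le\int|\tilde F(y)-\tilde F(x)|^2\psi_x(y)^2\,dy\le\frac{d^2}{4K}\le\varepsilon^2d .$$
Finally, $|F-\tilde F|\le\varepsilon|F|^2/\sqrt d$, so $\|F-\tilde F\|_2\le C\varepsilon\sqrt d$ by (B.1). ∎

### B.3 Proof of Lemma 3.4

*The carrier.* Let $\mathcal E=L^2(\gamma;\mathbb R^{2|\Omega|})$, with variable $g$, and put $t(x,g)=\varepsilon^2\,g\cdot x/\sqrt d$. Define unit vectors in $\mathcal E$ by
$$\varphi(x)=w(t(x,\cdot)),\qquad \psi(x)=o(t(x,\cdot)).$$
They agree wherever $|t|\le1$, and $\mathbb E_{x,g}\,t^2=\varepsilon^4$. Chebyshev's inequality gives $\|\varphi-\psi\|_2\le2\varepsilon^2$.

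*Modulation.* After multiplication by $|\Omega|^{1/2}$, the block of $\varphi$ indexed by $\lambda\in\Omega$ has inner products
$$\mathbb E_g\cos\big(\lambda\,t(x-x',g)\big)=e^{-K|x-x'|^2/2d},\qquad K=\lambda^2\varepsilon^4\ge\varepsilon^{-2}d^{1-1/k}.$$
Its closed span is therefore a copy of $\mathcal H_K$. Apply Lemma 3.3 in each block, and extend by zero on the orthogonal complement. This gives $B:\mathcal E\to\mathcal E^d$ with $\|B\|\le\sqrt d/\varepsilon$ and $\|B\varphi-F\otimes\varphi\|_2\le C(k)\varepsilon\sqrt d$.

Let $B'v=Bv+\varepsilon^{-1}\mathbf 1\otimes v$, where $\mathbf 1\in\mathbb R^d$ is the all-ones vector. Then $\|B'\|\le2\sqrt d/\varepsilon$ and
$$\big\|B'\psi-(F+\varepsilon^{-1}\mathbf 1)\otimes\varphi\big\|_2\le C(k)\,\varepsilon\sqrt d .$$

*Demodulation.* Put $N_a(x)=|(B'\psi(x))_a|-\varepsilon^{-1}$. Since $|\varphi(x)|=1$, the map $N$ is within $C(k)\varepsilon\sqrt d$ in $L^2$ of the map with coordinates $|F_a+\varepsilon^{-1}|-\varepsilon^{-1}$. Each of these coordinates differs from $F_a$ by at most $2\varepsilon F_a^2$. By (B.1), $\|N-F\|_2\le C(k)\varepsilon\sqrt d$.

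*Cost.* The linear map $x\mapsto t(x,\cdot)$ has norm $\varepsilon^2/\sqrt d$. Discretize $g$ as in Claim C.1, and run a network approximating $o$ on each cell. This approximates $\psi$ arbitrarily well in $L^2$ by a finite network with $L$ hidden layers and cost at most $\varepsilon^2P/\sqrt d$.

After we apply $B'$, all $d$ output blocks lie in one finite-dimensional subspace of $\mathcal E$. On this subspace, $|v|=\sqrt{2\pi}\,\mathbb E\,\mathrm{ReLU}(g'\cdot v)$ for a standard Gaussian $g'$. Discretizing $g'$ computes $|v|$ to arbitrarily small relative error, with one hidden layer and cost at most $\sqrt{2\pi}$. We apply this to the $d$ blocks in parallel. The total cost is at most
$$\frac{\varepsilon^2P}{\sqrt d}\cdot\frac{2\sqrt d}\varepsilon\cdot\sqrt{2\pi}\le6\varepsilon P .\qquad∎$$

### B.4 Proof of Lemma 3.5

By homogeneity of ReLU, we may assume that $\|W_i\|\le1$ for $i\le L$ and that $N(x)=PWy_L+b$ with $\|W\|\le1$. Give the residual network one register for $x$ and one, initially zero, for each $y_i$. Put $\tau=T/\ell$, $n=\lceil1/\tau\rceil$ and $m=\lceil\log P/\log(1+\tau)\rceil$. Use the following layers in order.

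1. For $i=1,\dots,L$, use $n$ layers that each add $\mathrm{ReLU}(W_iy_{i-1}+b_i)/n$ to register $i$.
2. Use $m$ layers that each replace the content $v\ge0$ of register $L$ by $v+(P^{1/m}-1)\mathrm{ReLU}(v)$. The register then holds $v=Py_L$.
3. Use $n$ layers that each add $W\,\mathrm{ReLU}(v)/n$ to the input register.
4. Add $b$ to the input register by one layer with $U=0$.

Every layer has $\|V\|\|U\|\le\tau$. Since $1/\log(1+\tau)\le1/\tau+1$, the number of layers is at most
$$(L+1+\log P)(1/\tau+1)+2\le(T-2)(\ell/T+1)+2=\ell-2\ell/T+T\le\ell .$$
Set the remaining layers to zero. ∎

## C Toolbox

**Claim C.1** (folklore).

(a) *Step functions on a fixed finite partition of a finite measure space, with the $L^2$ norm, are isometric to a Euclidean space by a map that commutes with ReLU.*

(b) *For a standard Gaussian vector $g$ and any $\eta>0$, there is a function $\bar g$ of $g$ taking finitely many values, with $\mathbb E\,\bar g\bar g^\top\preceq I$ and $\mathbb E|g-\bar g|^2\le\eta^2$.*

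*Proof.* For (a), multiply the value on each cell by the square root of the measure of that cell. For (b), take the conditional expectation of $g$ on a sufficiently fine finite partition. ∎

Thus replacing $g\cdot x$ by $\bar g\cdot x$ makes a layer indexed by $g$ finite. It increases no operator norm, and it changes the input of the layer by at most $\eta|x|$.

**Claim C.2** (folklore). *For a polynomial $f$, an integer $j\ge1$ and $t\ge1$, we have $|\nabla^jS_tf|^2\le(j-1)!\,S_t|\nabla f|^2$ pointwise.*

*Proof.* Put $\rho=e^{-t}$ and $s=\sqrt{1-\rho^2}\ge\rho$, and let $v(g)=(\nabla f)(\rho x+sg)$. Then
$$\nabla^jS_tf(x)=\rho^js^{1-j}\,\mathbb E\,\nabla^{j-1}v .$$
Parseval's identity for the Hermite expansion reads $\mathbb E|v|^2=\sum_{i\ge0}|\mathbb E\nabla^iv|^2/i!$. Keep the term $i=j-1$. ∎

We use the following case of the theorem of Bourdaud and Meyer.

**Theorem C.3** ([BM91]). *For $1<\alpha<\frac32$ there is a constant $c_\alpha$ such that $\big\||u|\big\|_{H^\alpha(\mathbb R)}\le c_\alpha\|u\|_{H^\alpha(\mathbb R)}$ for all real $u$ in the Sobolev space $H^\alpha(\mathbb R)$.*

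*Proof of Lemma 2.4.* Let $\alpha>1$. It suffices to treat scalar $z$. Since $\sigma$ is an average of translates of ReLU, and $[\cdot]_\alpha$ ignores constants, it also suffices to treat ReLU itself.

For a function $u$ on the circle, put $\{u\}^2=\sum_{m\in\mathbb Z}|m|^{2\alpha}|\hat u(m)|^2$. We first show that, for smooth real $u$,
$$\{\mathrm{ReLU}(u)\}\le c'_\alpha\{u\}. \tag{C.1}$$
If $u$ has no zero, then $\mathrm{ReLU}(u)$ equals $u$ or $0$, and (C.1) is clear. Otherwise $\sup|u|\le C\|u'\|_{L^2}\le C\{u\}$, so $\{u\}$ controls the full $H^\alpha$ norm of $u$. Theorem C.3 transfers to the circle through a smooth nonnegative partition of unity, because $\chi|u|=|\chi u|$ when $\chi\ge0$. Since $\mathrm{ReLU}(u)=(u+|u|)/2$, this proves (C.1).

Now let $x,x'\sim\gamma$ be independent. For $f\in L^2(\gamma)$, put $u_f(\phi)=f(x\cos\phi+x'\sin\phi)$. Then
$$\mathbb E\,u_f(\phi)u_f(\phi')=\sum_n\|f_n\|_2^2\cos^n(\phi-\phi').$$
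If $Z_n$ is a sum of $n$ independent uniform signs, then $\cos^n\phi=\mathbb Ee^{iZ_n\phi}$. Taking Fourier coefficients gives
$$\mathbb E\{u_f\}^2=\sum_n\|f_n\|_2^2\ \mathbb E|Z_n|^{2\alpha}.$$
Since $\mathbb EZ_n^2=n$ and $\mathbb EZ_n^4\le3n^2$, we have $n^\alpha\le\mathbb E|Z_n|^{2\alpha}\le3n^\alpha$. Hence
$$[f]_\alpha^2\le\mathbb E\{u_f\}^2\le3[f]_\alpha^2 .$$
Finally, $u_{\mathrm{ReLU}(z)}=\mathrm{ReLU}(u_z)$. Squaring (C.1) and taking expectations proves the lemma with $C_\alpha=\max\{1,\sqrt3\,c'_\alpha\}$. ∎
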